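# A Nearly Tight Lower Bound for Stable Graph-Structured Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hegde, Indyk, and Schmidt showed that an $s$-sparse vector whose support forms $g$ clusters in a bounded-degree graph on $d$ nodes can be recovered from $O(s+g\log(d/g))$ linear measurements. We study how far this sample complexity extends to vectors that are only close to the model, under the uniform $\ell_1/\ell_1$ guarantee. Our main result is a lower bound on the product of the approximation factor and the number of measurements, valid for every matrix and every decoder.

For connected bounded-degree graphs and $s\le\min(g\log d,\sqrt d)$, we show that the best factor at the above sample complexity is $(\log(s/g))^{1+o(1)}$ as $s/g\to\infty$. For rooted tree sparsity with $\log d\ll s\ll d$, the best factor with $O(s)$ measurements is $(\log\log(d/s))^{1+o(1)}$. For fixed $g$ and growing $s\le\sqrt{\log d}$, the number of measurements needed for a constant factor on connected bounded-degree graphs is $\log d\cdot(\log s)^{1+o(1)}$. The upper bounds are information-theoretic.

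## 1. Introduction

Sparse recovery is useful in practice because it tolerates signals that are not exactly sparse. With $O(s\log(d/s))$ measurements, one matrix recovers every $\beta\in\mathbb R^d$ up to a constant times its $\ell_1$-distance from the $s$-sparse vectors. Structured sparsity promises fewer measurements. In particular, the weighted graph model (WGM) of (Hegde et al., 2015) needs only $O(s+g\log(d/g))$ of them on unweighted graphs of bounded degree. However, that recovery guarantee (their Theorem 12) assumes that $\beta$ lies in the model. We ask how much accuracy must be lost when it does not.

A *model* is a family $\mathbb M$ of supports in $[d]$. Let $\operatorname{err}(\beta)=\min_{S\in\mathbb M}\|\beta-\beta_S\|_1$. A matrix $X$ is *$C$-stable* for $\mathbb M$ if some map $\operatorname{Dec}$ satisfies
$$\|\beta-\operatorname{Dec}(X\beta)\|_1\le C\cdot\operatorname{err}(\beta)\qquad\text{for all }\beta\in\mathbb R^d .$$

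### 1.1. Our contributions

**A lower bound for all matrices.** We say that $\mathbb M$ contains a *$(p,N,b)$-block system* if there are $pN$ disjoint blocks of size $b$, arranged in $p$ classes of $N$ blocks, such that every union of one block per class lies inside a support of $\mathbb M$.

**Theorem 1.** *For every $\gamma\in(0,1)$ there is a $c_\gamma>0$ with the following property. Let $\mathbb M$ contain a $(p,N,b)$-block system with $\ln N\ge40$, and let $n\ge p\ln N$. If a matrix with at most $n$ rows is $C$-stable for $\mathbb M$, then*
$$(C+1)\cdot n\;\ge\;c_\gamma\cdot p\ln N\cdot(\log b)^{1-\gamma}.$$

**Matching constructions.** Both ends of this tradeoff can be nearly attained. Let all supports have size at most $s$, let $H\ge 2s+2\log|\mathbb M|$ be an integer, and put
$$\Lambda=\log\Big(2+\frac sH\log\frac ds\Big).$$

**Theorem 2.** *Every such model has an $O(\Lambda)$-stable matrix with $256H$ rows.*

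**Theorem 3.** *Suppose that $[d]$ can be colored with $Q\ge\max(s,3)$ colors so that each support has at most $g$ elements of each color. If also $H\ge2s\log(4Q)+\log d$, then there is a $6$-stable matrix with $O_g(H\Lambda)$ rows.*

**Consequences for graph sparsity.** We use the $(G,s,g,B)$-WGM with unit weights and $B=s$. Its supports are the vertex sets of forests in $G$ with $s$ nodes and $g$ trees.

**Corollary 4.** *In (a) and (c), let $G$ be a connected graph on $d$ nodes with bounded degree.*

*(a) Let $s\le\sqrt d$ and $b=\min(s/g,\log d)\to\infty$. Assume that $s\le g\log d$ or that $G$ has diameter $O(\log d)$. With $O(s+g\log d)$ measurements, the factor $O(\log b)$ is achievable and the factor $(\log b)^{1-o(1)}$ is necessary. A constant factor requires $(s+g\log d)(\log b)^{1-o(1)}$ measurements.*

*(b) Consider rooted subtrees with $s$ nodes in a complete binary tree with $d$ nodes. Let $s$ be at least a sufficiently large multiple of $\log d$, and let $d/s\to\infty$. With $O(s)$ measurements, the factor $O(\log\log(d/s))$ is achievable and the factor $(\log\log(d/s))^{1-o(1)}$ is necessary.*

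*(c) Let $g$ be fixed and $s\to\infty$ with $s\le\sqrt{\log d}$. For the two-dimensional grid, $s\le\log d/\log\log d$ suffices. Then $O(\log d\cdot\log s)$ measurements achieve the factor $6$, and every constant factor requires $\log d\cdot(\log s)^{1-o(1)}$ measurements.*

### 1.2. Related work

Building on (Baraniuk et al., 2010), the paper (Indyk & Price, 2011) achieves the factor $O(\sqrt{\log(d/s)})$ for tree sparsity with $O(s)$ measurements. The closest work to ours is (Indyk & Razenshteyn, 2013). It achieves a constant factor with $O(s\log(d/s)/\log\log(d/s))$ measurements for trees, and gives an analogous bound for blocks. Its lower bounds apply only to near-isometries in $\ell_1$ (RIP-1 matrices), and it leaves general matrices open. Efficient decoders for RIP-1 matrices appear in (Bah et al., 2014). The lower bounds of (Barik & Honorio, 2018) concern signals inside the WGM and are governed by the number of supports, so they do not detect the loss studied here.

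Our proofs borrow several ideas.

- Charging many scales to one Gaussian width is in the spirit of Talagrand's majorizing measure theorem and its information-theoretic proofs by J. Liu and by Zadik.
- Our analysis of Euclidean projections follows (Chatterjee, 2014).
- The polynomial argument in Lemma 7 adapts Pisier's bound on the Rademacher projection (see Pisier, 1989).
- Revealing one sample to control correlations is the familiar pinning technique.
- The collision count for Theorem 3 adapts (Berinde et al., 2008).

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\xi$ for a standard Gaussian vector independent of the signal. The logarithm $\log$ is binary, and information is measured in nats.

**Stability.** The following lemma is a model-based form of the null space characterization in (Cohen et al., 2009). Let $K$ be the image of the unit $\ell_1$-ball under $X$, and let $\|\cdot\|_K$ be the norm on the range of $X$ with unit ball $K$.

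**Lemma 5.** *(a) If $X$ is $C$-stable and $\operatorname{err}(\beta)=\operatorname{err}(\beta')=0$, then $\|\beta-\beta'\|_1\le(C+1)\|X\beta-X\beta'\|_K$.*

*(b) Suppose that $\|w\|_1\le C_0\|w_{U^c}\|_1$ for all $w\in\ker X$ and all unions $U$ of two supports. Then $X$ is $2C_0$-stable.*

*Proof.* (a) Choose $w$ with $Xw=X\beta-X\beta'$ and $\|w\|_1=\|Xw\|_K$. The decoder maps $X(\beta'+w)=X\beta$ to $\beta$. Hence $\|\beta-\beta'-w\|_1\le C\|w\|_1$.

(b) Let $\widehat\beta$ minimize $\operatorname{err}$ subject to $X\widehat\beta=X\beta$. Outside the union of the best supports for $\beta$ and $\widehat\beta$, the vector $\beta-\widehat\beta$ has $\ell_1$-norm at most $2\operatorname{err}(\beta)$. ∎

**Gaussian channels.** For a bounded random vector $V$, let $\operatorname{mmse}(\sigma)=\mathbb E|V-\mathbb E[V\mid V+\sigma\xi]|^2$. This function is nondecreasing, so the I-MMSE identity (Guo et al., 2005) gives
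$$I(V;V+\sigma\xi)=\int_\sigma^\infty\frac{\operatorname{mmse}(t)}{t^3}\,dt\;\ge\;\frac{\operatorname{mmse}(\sigma)}{2\sigma^2}.\tag{1}$$

**Regular position.** Let $\mathcal N(A,A')$ be the number of translates of $A'$ needed to cover $A$. We use the following theorem (Pisier, 1989, Chapter 7). For each $\alpha\in(0,2)$, every origin-symmetric convex body of dimension at most $n$ has an invertible linear image $K$ such that
$$\ln\mathcal N(K,t\mathbb B)\le c_\alpha n/t^\alpha\quad\text{and}\quad\ln\mathcal N(\mathbb B,tK)\le c_\alpha n/t^\alpha\tag{2}$$
for all $t\ge1$. For $t<1$, a symmetric body is covered by $(3/t)^n$ translates of its $t$-multiple. So after enlarging $c_\alpha$, (2) holds for all $t>0$.

## 3. Averages in a convex body

The hard signals for Theorem 1 are sums of about $\log b$ layers, where layer $j$ is an average of $2^j$ random samples. This section shows that describing the measurements of all layers costs little more than the worst-case bound for a single layer.

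Fix $\gamma\in(0,1)$ and $\alpha=2/(1+\gamma)$, and let $K$ satisfy (2). In Sections 3 and 4, the letter $c$ denotes constants that depend only on $\gamma$. For a noise level $\sigma>0$, define $k=k(\sigma)$ and $\rho=\rho(\sigma)$ by
$$\rho=\sigma\sqrt k,\qquad k=n/\rho^\alpha .$$
Thus $k(\sigma)$ is proportional to $\sigma^{-2/(2+\gamma)}$.

### 3.1. Projections

Let $\Pi$ be the Euclidean projection onto $K$. For $v\in K$, define
$$e_\sigma(v,x)=\frac{\Pi(v+\sigma x)-v}{\sigma},\qquad \psi_\sigma(v)=\mathbb E\max_{z\in(K-v)/\sigma}\Big(\langle\xi,z\rangle-\frac{|z|^2}2\Big).$$
Both $\Pi$ and $\mathrm{id}-\Pi$ are nonexpansive. Hence $e_\sigma$ is $1$-Lipschitz in $x$ and $(1/\sigma)$-Lipschitz in $v$.

**Lemma 6.** *For all $v,v'\in K$ and every random vector $V$ in $K$:*

*(a) $\mathbb E|e_\sigma(v,\xi)|^2\le2\psi_\sigma(v)\le ck(\sigma)$.*

*(b) $\mathbb E|e_\sigma(v,\xi)-e_\sigma(v',\xi)|^2\le8\Big(\psi_\sigma\big(\tfrac{v+v'}2\big)-\tfrac{\psi_\sigma(v)+\psi_\sigma(v')}2\Big)$.*

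*(c) $I(V;V+\sigma\xi)\le ck(\sigma)$.*

*Proof.* (a) The maximizer in $\psi_\sigma$ is $e=e_\sigma(v,\xi)$, the projection of $\xi$ onto a convex set containing $0$. So $|e|^2\le\langle\xi,e\rangle$, which gives the first inequality.

For the second, let $W$ be the maximum of $\langle\xi,z\rangle$ over $(2K/\sigma)\cap\sqrt k\,\mathbb B$. Dudley's inequality and (2) yield
$$\mathbb EW\le\frac c\sigma\int_0^\rho\sqrt{n/t^\alpha}\,dt\le ck .$$
Since $W$ is a seminorm of $\xi$, we also have $\mathbb EW^2\le ck^2$. Every $z\in2K/\sigma$ satisfies $\langle\xi,z\rangle\le W\max(1,|z|/\sqrt k)$. Therefore $\psi_\sigma(v)\le\mathbb EW+\mathbb EW^2/(2k)\le ck$.

(b) Rescale so that $\sigma=1$, and let $f(x)=\operatorname{dist}(x,K)^2/2$. Then
$$\psi(v)=\mathbb E|\xi|^2/2-\mathbb Ef(v+\xi),\qquad\nabla f(v+\xi)=\xi-e(v,\xi).$$
The function $f$ is convex with $1$-Lipschitz gradient, so
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12|\nabla f(x)-\nabla f(y)|^2 .$$
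Apply this to $x=v+\xi$ and to $x=v'+\xi$, with $y$ their midpoint, and average. The linear terms cancel, and the quadratic terms contribute at least $|e(v,\xi)-e(v',\xi)|^2/8$.

(c) Using $\Pi$ as an estimator, part (a) gives $\operatorname{mmse}(t)\le ct^2k(t)$. Now integrate in (1). ∎

### 3.2. Denoising outside a small subspace

Next, suppose that the projection responds to noise at $V$ almost as it does at a known point $w$. We show that the estimation error is then concentrated in a low-dimensional subspace.

**Lemma 7.** *Let $\theta\in(0,\frac12]$, let $q\ge1$ be an integer, and set $\varepsilon=\theta/q^4$. For every $w\in K$ and $\sigma>0$ there is an orthogonal projection $P$, whose kernel has dimension at most $ck(\sigma)/\theta^2$, with the following property. For every random vector $V$ in $K$, the error $u=V-\mathbb E[V\mid V+\varepsilon\sigma\xi]$ satisfies*
$$\mathbb E|Pu|^2\le8\theta^2\,\mathbb E|u|^2+c\sigma^2\big(D+4^{-q}k(\sigma)\big),$$
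*where $D=\mathbb E|e_\sigma(V,\xi)-e_\sigma(w,\xi)|^2$.*

*Proof.* Write $k=k(\sigma)$ and rescale so that $\sigma=1$. Let $h=e(w,\cdot)$ have Hermite expansion $\sum_ah_a$, with $h_1(x)=Tx$. Lemma 6(a) gives $\|T\|_{\mathrm{HS}}^2\le\mathbb E|h(\xi)|^2\le ck$. Let $P$ annihilate exactly the span of the left singular vectors of $T$ with singular value above $\theta$. Then $\|PT\|\le\theta$ and $\dim\ker P\le ck/\theta^2$.

For $|t|\le1$, let $U_th(x)=\mathbb Eh(tx+\sqrt{1-t^2}\,\xi)$. This function is $|t|$-Lipschitz and equals $\sum_at^ah_a$.

Consider the functional $f\mapsto f(\varepsilon)-f(0)-\varepsilon f'(0)$ on polynomials of degree at most $q$, with the supremum norm on $[-\frac12,\frac12]$. Markov's polynomial inequality gives $\|f''\|\le4q^4\|f\|$, so the functional has norm at most $2\varepsilon^2q^4=2\varepsilon\theta$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\mu$ on $[-\frac12,\frac12]$ of total variation at most $2\varepsilon\theta\le1$.

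Put $\phi=\int U_th\,d\mu(t)$, which is $\varepsilon\theta$-Lipschitz, and define $R$ by
$$U_\varepsilon h(x)=h_0+\varepsilon Tx+\phi(x)+R(x).\tag{3}$$
The Hermite components of $R$ vanish up to degree $q$. For $a>q$, its component is $h_a$ times a scalar of absolute value at most $2\cdot2^{-a}$. Hence $\mathbb E|R(\xi)|^2\le c4^{-q}k$.

Now let $Z=V+\varepsilon\xi$ and $F(z)=\mathbb E\,\Pi(z+\sqrt{1-\varepsilon^2}\,\tilde\xi)$, where $\tilde\xi$ is a fresh Gaussian. Then
$$F(Z)=V+U_\varepsilon h(\xi)+\zeta,\qquad\zeta=U_\varepsilon\big[e(V,\cdot)-h\big](\xi),$$
and $\mathbb E|\zeta|^2\le D$ because $U_\varepsilon$ is an $L^2$-contraction.

Let $(V',\xi',\zeta')$ be a conditionally independent copy of $(V,\xi,\zeta)$ given $Z$. The two copies share $Z$ and $F(Z)$, so
$$V-V'=\varepsilon(\xi'-\xi)\qquad\text{and}\qquad V-V'=U_\varepsilon h(\xi')-U_\varepsilon h(\xi)+\zeta'-\zeta .$$
Insert (3) into the second identity, apply $P$, and use the first identity. This gives
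$$|P(V-V')|\le2\theta|V-V'|+|R(\xi)|+|R(\xi')|+|\zeta|+|\zeta'| .$$
The lemma follows by squaring and taking expectations, since $\mathbb E|V-V'|^2=2\mathbb E|u|^2$ and $\mathbb E|P(V-V')|^2=2\mathbb E|Pu|^2$. ∎

### 3.3. Summing over all scales

We now prove the central estimate. The proof splits a large average into many small ones. These share a single point $w$ and a single exceptional subspace, so we pay for each only once.

**Proposition 8.** *Let $S$ be a random variable with finite range. Given $S$, let $a_1,a_2,\ldots$ be i.i.d. symmetric random vectors in $K$, and let $V_j=2^{-j}(a_1+\dots+a_{2^j})$. Then for all $J\ge2$ and $\sigma>0$,*
$$\sum_{j=0}^{J-1}I(V_j;V_j+\sigma\xi)\;\le\;cJ^{4\gamma}(\log J)^8\cdot k(\sigma).$$

*Proof.* Let $I_j(\sigma)=I(V_j;V_j+\sigma\xi)$ and
$$\Gamma=\sup_{\sigma>0}\frac{1}{k(\sigma)}\sum_{j<J}I_j(\sigma).$$
By Lemma 6(c), $\Gamma$ is finite. We choose
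$$r=\lceil2\log J\rceil,\quad M=2^r,\quad A=4(4M)^{\gamma/2},\quad\theta=\frac1{3A},\quad q=\lceil\log J\rceil,\quad\varepsilon=\frac\theta{q^4}.$$
Then $J^2\le M\le2J^2$ and $A\le12J^\gamma$. Fix $\sigma$ and set $\tau=AM\sigma$, $\sigma'=\tau/\varepsilon$, and $\kappa=k(\tau)$. Since $AM=(4M)^{1+\gamma/2}$, we have
$$\kappa=\frac{k(\sigma)}{4M}\qquad\text{and}\qquad k(\sigma')\le\kappa.\tag{4}$$

**Reference points.** By (2), $K$ contains a net of radius $\rho(\sigma')/\sqrt J$ with at most $e^{cJ\kappa}$ points. Write $e=e_{\sigma'}$ and $\psi=\psi_{\sigma'}$. Let $w_j=w_j(S)$ be a net point $w$ that minimizes $\mathbb E[\,|e(V_j,\xi)-e(w,\xi)|^2\mid S]$, and let $D_j$ be the expectation of this minimum.

To bound $D_j$, take a conditionally independent copy $V_j'$ of $V_j$ given $S$, and compare $w_j$ with the net point nearest to $V_j'$. The average of $V_j$ and $V_j'$ is distributed as $V_{j+1}$. So Lemma 6(b) and the Lipschitz property of $e$ give
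$$D_j\le16\big(\mathbb E\psi(V_{j+1})-\mathbb E\psi(V_j)\big)+2\kappa/J .$$
The sum telescopes, and Lemma 6(a) yields
$$\sum_{j<J}D_j\le c\kappa.\tag{5}$$

**Encoding a larger average.** Fix $j<J$. Write $V=V_{j+r}$ as the average of $V^{(1)},\dots,V^{(M)}$, which are i.i.d. copies of $V_j$ given $S$. Let $Z_i=V^{(i)}+\tau\xi_i$ with independent noises, and consider the message $\mathcal M=(w_j,Z_1,\dots,Z_M)$. Then
$$I(V;\mathcal M)\le MI_j(\tau)+cJ\kappa.\tag{6}$$

Let $u_i=V^{(i)}-\mathbb E[V^{(i)}\mid w_j,Z_i]$, and let $\bar u$ be the average of the $u_i$. Note that $V-\bar u$ is a function of $\mathcal M$. Let $P$ be the projection that Lemma 7 assigns to $w_j$ at noise level $\sigma'$. By (1), we have $\mathbb E|u_i|^2\le2\tau^2I_j(\tau)$. Applying Lemma 7 conditionally on $w_j$ gives
$$\mathbb E|Pu_i|^2\le16\theta^2\tau^2I_j(\tau)+c\tau^2\varepsilon^{-2}(D_j+\kappa/J).$$

Negating $(V^{(i)},\xi_i)$ preserves the joint distribution. It negates $u_i$ and leaves $P$ and the other errors unchanged. Hence the $u_i$ are pairwise orthogonal in $L^2$, and so are the $Pu_i$. Since $\tau^2/(M\sigma^2)=A^2M$ and $I_j(\tau)\le c\kappa$, we obtain
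$$\frac{\mathbb E|\bar u|^2}{\sigma^2}\le cA^2M\kappa,\qquad\frac{\mathbb E|P\bar u|^2}{2\sigma^2}\le MI_j(\tau)+\frac{cA^2M}{\varepsilon^2}\Big(D_j+\frac\kappa J\Big).\tag{7}$$

**The remaining information.** A Gaussian channel of dimension $m$ and total signal-to-noise ratio $x$ carries at most
$$\tfrac m2\ln(1+x/m)\le\tfrac12\min(x,\sqrt{mx})$$
nats. Conditionally on $\mathcal M$, we use the first bound on the range of $P$. We use the second bound on $\ker P$, which has dimension at most $cA^2\kappa$. With Jensen's inequality and (7), this gives
$$I(V;V+\sigma\xi\mid\mathcal M)\le\frac{\mathbb E|P\bar u|^2}{2\sigma^2}+cA^2\sqrt M\kappa .$$
Adding (6) and using $J\le\sqrt M$, we get
$$I_{j+r}(\sigma)\le2MI_j(\tau)+\frac{cA^2M}{\varepsilon^2}\Big(D_j+\frac\kappa J\Big)+cA^2\sqrt M\kappa .$$

Finally, sum over $j<J$ and bound $I_0(\sigma),\dots,I_{r-1}(\sigma)$ by Lemma 6(c). From (4), (5), and $J\sqrt M\le M$,
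$$\sum_{j<J}I_j(\sigma)\le crk(\sigma)+2M\Gamma\kappa+\frac{cA^2M\kappa}{\varepsilon^2}\le\Big(\frac\Gamma2+cA^4q^8\Big)k(\sigma).$$
Taking the supremum over $\sigma$ shows that $\Gamma\le cA^4q^8$. ∎

## 4. The lower bound

We can now construct two model signals that are far apart but have similar measurements.

*Proof of Theorem 1.* Invertible maps on the range of $X$ preserve stability, so we may assume that $K$ satisfies (2). Put $H_0=p\ln N$ and $J=\lfloor\log(b/20)\rfloor$. We may assume $J\ge2$, since otherwise the claim follows from $n\ge H_0$.

**The signal.** Choose one uniform block $S_i$ from each class, independently, and let $S=(S_1,\dots,S_p)$. For each $j<J$ and each $i$, draw $2^j$ independent uniform *samples* from $S_i$. Give each of them an independent random sign and the weight $1/(p2^j)$. Let $\beta_j$ be the sum of the corresponding signed, weighted coordinate vectors, and let $\beta=\sum_{j<J}\beta_j$.

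Then $\operatorname{err}(\beta)=0$ and the total weight of the samples is $J$. Grouping one sample from each block into a vector $a_l\in K$ shows that $X\beta_j$ is distributed as $V_j$ in Proposition 8.

**The message.** Let $\Gamma=cJ^{4\gamma}(\log J)^8\ge1$ be the factor in Proposition 8. Choose $\sigma$ such that $k=k(\sigma)=c_0H_0/\Gamma$, for a small constant $c_0>0$. Let $Z_j=X\beta_j+\sigma\xi_j$ with independent noises, and let $\widehat y=\sum_j\mathbb E[X\beta_j\mid Z_j]$.

By sign symmetry, the errors of different layers are orthogonal. So (1) and Proposition 8 give
$$\mathbb E|X\beta-\widehat y|^2\le2\sigma^2\Gamma k=2\Gamma\rho^2 .$$
Thus $|X\beta-\widehat y|\le R:=10\sqrt\Gamma\rho$ with probability at least $0.98$.

By (2), the ball $R\mathbb B$ is covered by $e^{ck}$ translates of $R\rho K$. Let $\iota$ be the index of the first translate containing $X\beta-\widehat y$, or a failure symbol if there is none. For small enough $c_0$, the message $\mathcal M=(Z_0,\dots,Z_{J-1},\iota)$ satisfies
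$$I(S;\mathcal M)\le\Gamma k+ck+1\le H_0/20+1 .$$

**Two confusable signals.** Let $(S',\beta')$ be a conditionally independent copy of $(S,\beta)$ given $\mathcal M$. Unless $\iota$ is the failure symbol,
$$\|X\beta-X\beta'\|_K\le2R\rho=20\sqrt\Gamma\,(n/k)^{1+\gamma}.\tag{8}$$
Since the $S_i$ are independent, Fano's inequality gives
$$\frac1p\sum_i\Pr[S_i'=S_i]\le\frac{I(S;\mathcal M)+p\ln2}{p\ln N}\le\frac1{10}.$$

Call a sample of $\beta$ in block $S_i$ *private* if $S_i'\ne S_i$ and no other sample of $\beta$ has the same coordinate. Each block receives fewer than $2^J\le b/20$ samples. So the total weight $W$ of the private samples satisfies $\mathbb EW\ge0.85J$. As $W\le J$, we have $W\ge J/2$ with probability at least $0.7$.

Moreover, $\|\beta-\beta'\|_1\ge W$. Hence some outcome satisfies both (8) and $\|\beta-\beta'\|_1\ge J/2$. Lemma 5(a) then gives
$$J\le c(C+1)\,\Gamma^{5/2}(n/H_0)^{1+\gamma}\le c(C+1)J^{11\gamma}(n/H_0)^{1+\gamma}.$$
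If $n\ge JH_0$, the theorem is immediate. Otherwise $(n/H_0)^\gamma\le J^\gamma$, and so $(C+1)n\ge H_0J^{1-12\gamma}/c$. Replacing $\gamma$ with $\gamma/12$ finishes the proof. ∎

## 5. Matching constructions

Let $\mathcal U$ be the family of unions of two supports. It has at most $2^H$ members, each of size at most $2s\le H$. Both constructions verify the condition of Lemma 5(b), starting from the same hash family.

### 5.1. Nested hashing

Set $\Delta_j=2^j\lfloor H/(2s)\rfloor$. Let $L\ge0$ be the least integer with $d\le4s2^{\Delta_L}$. Then $L+1=O(\Lambda)$.

**Lemma 9.** *There are successively finer partitions of $[d]$ at levels $0,\dots,L$, with at most $4s2^{\Delta_j}$ buckets at level $j$ and singletons at level $L$, such that the following holds for every $U\in\mathcal U$. If $j(v)$ is the first level at which $v\in U$ is the only element of $U$ in its bucket, then $\sum_{v\in U}\Delta_{j(v)}\le33H$.*

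*Proof.* Assign an independent random bit string to each coordinate, and let $a=\lceil\log2s\rceil$. At level $j<L$, partition the coordinates by their first $a+\Delta_j$ bits.

Fix $U$. For $v\in U$, let $\ell^-(v)$ be the number of bits beyond the first $a$ in the longest prefix that $v$ shares with a smaller element of $U$. Define $\ell^+(v)$ in the same way for larger elements. Conditioned on the strings of the smaller elements, $\Pr[\ell^-(v)\ge x]\le2^{-x}$, and hence $\mathbb E2^{\ell^-(v)/2}\le4$. Therefore
$$\Pr\Big[\sum_{v\in U}\ell^-(v)>8H\Big]\le4^H2^{-4H}=2^{-2H},$$
and the same holds for $\ell^+$.

By a union bound, some choice of strings makes both sums at most $8H$ for all $U$. It remains to note that $\Delta_{j(v)}\le\Delta_0+2\ell^-(v)+2\ell^+(v)$. ∎

For $v\in U$, let $B_v$ be its bucket at level $j(v)$. These buckets are disjoint, because the partitions are nested and $B_v\cap U=\{v\}$. So every $w\in\mathbb R^d$ satisfies
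$$\sum_{v\in U}\|w_{B_v\setminus\{v\}}\|_1\le\|w_{U^c}\|_1.\tag{9}$$

### 5.2. Few measurements

*Proof of Theorem 2.* For each level $j$ and each bucket $B$ at that level, let $\Phi w$ have a coordinate $\Delta_j^{-1/2}\sum_{v\in B}w_v$. Lemma 9, (9), and the Cauchy–Schwarz inequality give
$$\|w_U\|_1\le\|w_{U^c}\|_1+\sqrt{33H}\,|\Phi w|.\tag{10}$$
Let $n=256H$ and $t=12(L+1)/\sqrt n$, and define the compact set
$$\mathcal T=\{\Phi w:\ |\Phi w|=t\text{ and }\|w_{U^c}\|_1\le1\text{ for some }U\in\mathcal U\}.$$
We bound the Gaussian width of $\mathcal T$.

Let $\mathcal Q$ be the box whose level-$j$ coordinates are bounded by $3\sqrt{\Delta_j}$ in absolute value. Then
$$-\ln\Pr[\xi\in\mathcal Q]\le\sum_j4H(2e^{-9/2})^{\Delta_j}\le H .$$
Let $F_U$ be the orthogonal complement of $\Phi(\mathbb R^U)$. The Gaussian measure of a section of $\mathcal Q$ parallel to $F_U$ is an even log-concave function of the offset. So the central section has measure at least $e^{-H}$ within $F_U$.

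The Gaussian transportation inequality (Talagrand, 1996) implies that a Gaussian vector has expected distance at most $\sqrt{2H}$ from a set of measure at least $e^{-H}$. Since $F_U$ has codimension at most $H$, Gaussian concentration now yields
$$\mathbb E\max_{U\in\mathcal U}\operatorname{dist}(\xi,\mathcal Q\cap F_U)\le\sqrt H+\sqrt{2H}+\sqrt{2H\ln2}\le4\sqrt H .$$
Every $f\in\mathcal Q\cap F_U$ satisfies $\langle f,\Phi w\rangle\le3(L+1)\|w_{U^c}\|_1$. Consequently,
$$\mathbb E\max_{z\in\mathcal T}\langle\xi,z\rangle\le3(L+1)+4t\sqrt H=t\sqrt n/2 .$$

For a standard Gaussian matrix $\Xi$ with $n$ rows, the inequality of (Gordon, 1988) states that
$$\mathbb E\min_{z\in\mathcal T}|\Xi z|\ge\frac{tn}{\sqrt{n+1}}-\mathbb E\max_{z\in\mathcal T}\langle\xi,z\rangle .$$
The right side is positive, so we can fix a $\Xi$ whose kernel misses $\mathcal T$.

Let $X=\Xi\Phi$. By scaling, every $w\in\ker X$ satisfies $|\Phi w|\le t\|w_{U^c}\|_1$ for all $U\in\mathcal U$. Then (10) gives $\|w\|_1\le(5L+7)\|w_{U^c}\|_1$, and Lemma 5(b) applies. ∎

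### 5.3. A constant factor

For the second construction, we sketch each color class separately and add the sketches into shared rows. We first bound the interference between colors. Suppose that there are $m$ groups of $R$ rows, and that each color is assigned one row in each group.

**Lemma 10.** *For $Q\ge3$ colors, there is an assignment with the following property. Let $T$ be a set of $t\ge1$ colors, and let every color $\chi$ have a mass $x_\chi\ge0$. Then*
$$\sum_{\text{rows used by }T}\Big(\sum_{\chi\text{ in the row}}x_\chi-\max_{\chi\text{ in the row}}x_\chi\Big)\le\Big(\frac{16tm}R+8\log Q\Big)\sum_\chi x_\chi .$$

*Proof.* Choose the assignment uniformly at random. For a set $Y$ of $y$ colors, let $\operatorname{col}(Y)$ be $ym$ minus the number of rows used by $Y$. Revealing the choices one at a time shows that
$$\mathbb E2^{\operatorname{col}(Y)}\le(1+y/R)^{ym}\le2^{2y^2m/R}.$$
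Since $\sum_{y\ge1}Q^yQ^{-2y}<1$, some assignment satisfies $\operatorname{col}(Y)\le y\,\eta(y)$ for all $Y$, where $\eta(y)=2ym/R+2\log Q$.

By integrating over the level sets of $x$, it suffices to treat the indicator of a set $Y$. If $|Y|\le t$, the left side is at most $\operatorname{col}(Y)\le|Y|\eta(t)$.

Otherwise, split $Y\setminus T$ into $\lceil|Y|/t\rceil$ possibly empty sets $Y_i$ of size at most $t$. Every row in the sum contains a color of $T$. So the left side is at most $\sum_i\operatorname{col}(T\cup Y_i)\le4|Y|\eta(2t)$. ∎

*Proof of Theorem 3.* The assumptions give $\Delta_0\ge\log(2Q)$ and $\Delta_L\le2H$. In particular, level $j$ has at most $2^{3\Delta_j}$ buckets. Let $m_j=c_1\Delta_j$ and $R_j=\lceil c_1H/\Delta_j\rceil$, where the integer $c_1$ is sufficiently large in terms of $g$.

By Hoeffding's inequality, we can assign a codeword in $\{\pm1\}^{m_j}$ to each level-$j$ bucket so that the codewords of distinct buckets have inner product at most $m_j/(16g)$ in absolute value. For $w\in\mathbb R^d$ and a color $\chi$, define
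$$y_{j,\chi}=\sum_{v\text{ of color }\chi}w_v\cdot(\text{codeword of the level-}j\text{ bucket of }v).$$

At level $j$, the matrix $X$ has $m_j$ groups of $R_j$ rows, assigned as in Lemma 10. A row in group $i$ measures the sum of the $i$-th entries of $y_{j,\chi}$ over its colors $\chi$. The total number of rows is $O_g(H\Lambda)$.

Let $w\in\ker X$ and $U\in\mathcal U$, and let $x_\chi$ be the $\ell_1$-norm of $w$ on color $\chi$. For $v\in U$ of color $\chi$, correlating $y_{j(v),\chi}$ with the codeword of $B_v$ gives
$$|w_v|\le\|w_{B_v\setminus\{v\}}\|_1+\frac{x_\chi}{16g}+\frac{\|y_{j(v),\chi}\|_1}{m_{j(v)}} .$$
Let $T_j$ be the set of colors of the elements $v\in U$ with $j(v)=j$. Each color occurs at most $2g$ times in $U$. Summing over $U$ and using (9), we get
$$\|w_U\|_1\le\|w_{U^c}\|_1+\frac{\|w\|_1}8+2g\sum_j\sum_{\chi\in T_j}\frac{\|y_{j,\chi}\|_1}{m_j}.\tag{11}$$

The contributions to each row sum to zero, and color $\chi$ contributes at most $x_\chi$ in absolute value. So the absolute contributions to a row sum to at most twice the bracket in Lemma 10. By Lemmas 9 and 10, the last term of (11) is therefore at most
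$$4g\sum_j\Big(\frac{16|T_j|}{R_j}+\frac{8\log Q}{m_j}\Big)\|w\|_1\le\frac{4g(16\cdot33+16)}{c_1}\|w\|_1\le\frac{\|w\|_1}8 .$$
It follows that $\|w\|_1\le\frac83\|w_{U^c}\|_1$, and Lemma 5(b) gives the factor $16/3<6$. ∎

## 6. Consequences for the WGM

It remains to find block systems and colorings in our graph models.

*Proof of Corollary 4.* (a) Theorem 13 of (Hegde et al., 2015) gives $\log|\mathbb M|=O(s+g\log d)$. So Theorem 2 with $H=\Theta(s+g\log d)$ yields the upper bound.

For the lower bound, round $b$ down to an integer. In a rooted spanning tree of $G$, repeatedly remove a minimal rooted subtree with at least $b$ nodes. Each removed subtree has $O(b)$ nodes, so we obtain $\Omega(d/b)$ disjoint connected blocks of size $b$. Since $G$ is connected, any set with at most $s$ nodes and at most $g$ components extends to a support of the model. We distinguish two cases.

- If $s\le g\log d$, take $p=g$.
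- Otherwise, let $\delta=O(\log d)$ be the diameter and take $p=\max(1,\lfloor s/(b+\delta)\rfloor)$. Any $p$ blocks can be joined into one component with at most $s$ nodes.

In both cases we get a $(p,N,b)$-block system with $N=\Omega(\sqrt d)$ and $p\ln N=\Theta(s+g\log d)$. Theorem 1, applied for every fixed $\gamma$, gives both lower bounds.

(b) There are at most $4^s$ supports, so Theorem 2 applies with $H=O(s)$.

For the lower bound, we use the embedding of sparse sets into rooted subtrees from (Indyk & Razenshteyn, 2013). Take as blocks the complete bottom subtrees with $b=\Theta(\log(d/s))$ nodes. The top $\lceil\log p\rceil$ levels, together with paths to any $p$ blocks and the blocks themselves, contain $O(p\log(d/p)+pb)$ nodes. This is at most $s$ for a suitable $p=\Theta(s/b)$. Then $N=\Theta(d/s)$ and $p\ln N=\Theta(s)$, and Theorem 1 applies.

(c) The lower bound follows from (a). For the upper bound, greedily color $G$ so that nodes at distance less than $s$ receive different colors. This takes $Q=2^{O(s)}$ colors. On the grid, we instead reduce both coordinates modulo $s$, so that $Q=s^2$.

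In either case, each color occurs at most once per tree of a support, and $s\log Q=O(\log d)$. Theorem 3 now applies with $H=\Theta(\log d)$ and $\Lambda=O(\log s)$. ∎

**Limitations.** Our bounds match only up to the $o(1)$ terms in the exponents. The lower bound concerns one matrix that works for all signals, and does not address guarantees for a fixed signal and a random matrix. We do not give efficient decoders. Outside the range of Corollary 4(c), and in particular for many clusters or for trees, we prove a lower bound on the number of measurements needed for a constant factor but do not match it.
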